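\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Separating Recurrent Models from DeepSets,\\ One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network can be much smaller than a DeepSets model, even when the target function ignores the order of its inputs. Cohen-Karlik, Ben David and Globerson proved this by counting the linear pieces of a ReLU network that computes parity. Here we replace the count by a short induction that uses no outside result: fixing half of the inputs to a suitable common value makes one neuron redundant. It follows that parity on $2^K$ bits needs $K$ neurons after pooling, for every embedding and every feed-forward architecture. This bound is attained.
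\end{abstract}

\section{Introduction}
Many learning problems take an unordered collection as input. A standard model for them is DeepSets \citep{zaheer}, which embeds each element, adds the embeddings, and passes the result to a neural network:
\begin{equation}\label{eq:deepsets}
F(x_1,\dots,x_n)=\rho\Big(\sum_{i=1}^n\varphi(x_i)\Big).
\end{equation}
Such a model is always permutation invariant, but it need not be economical. \citet{ckbg} showed that for each $K>4$ some invariant function is computed by a recurrent neural network (RNN) with three hidden neurons, while DeepSets needs $\Omega(K)$ neurons.

Their function is parity on $2^K$ bits, and their lower bound has four steps. They turn the model into a network with one real input, quote an upper bound on its number of linear pieces, bound from below the number of pieces needed to interpolate parity, and optimize over depth and width. The argument is written for networks whose layers have equal width.

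Here we prove the same theorem, for the same function, without these steps. The first neuron of $\rho$ is applied to a sum with one term per input. If half of the inputs take the value whose term is largest in magnitude, the other half cannot reverse the sign of the sum. The ReLU is then unnecessary, and removing it leaves a smaller model for parity on half as many bits. This is the gate elimination method of circuit complexity \citep{schnorr,wegener}. It is especially easy to apply to DeepSets because all inputs share one embedding.

Section~\ref{sec:formulation} defines the models and Section~\ref{sec:compact} proves the separation. For completeness, Section~\ref{sec:pairs} gives a short proof of the other theorem of \citet{ckbg}, on which their regularizer rests. Section~\ref{sec:related} compares our argument with earlier ones.

\section{Formulation}\label{sec:formulation}
Write $\sigma(u)=\max\{u,0\}$ for the ReLU. An RNN has an initial state $s_0$ and an update $s_t=f(s_{t-1},x_t)$. We write $f(s,x_1,\dots,x_m)$ for the state obtained from $s$ by reading $x_1,\dots,x_m$. As in \citet{ckbg}, a scalar RNN with $r$ hidden neurons has the update
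\[
f(s,x)=W_1^{T}\sigma(W_2x+W_3s+B),\qquad W_1,W_2,W_3,B\in\mathbb{R}^r.
\]
Its output will be its final state.

\begin{definition}\label{def:net}
A ReLU network with $N$ neurons and input $z\in\mathbb{R}^d$ computes
\[
h_j=\sigma\big(A_j(z,h_1,\dots,h_{j-1})\big),\qquad j=1,\dots,N,
\]
and outputs $A_{N+1}(z,h_1,\dots,h_N)$, where the $A_j$ are real affine functions.
\end{definition}

Listing the neurons layer by layer puts every feed-forward ReLU network in this form, whatever its depth, widths and skip connections.

\begin{definition}\label{def:deepsets}
A DeepSets model on $n$ bits with $N$ neurons is an expression \eqref{eq:deepsets} in which $\varphi:\{0,1\}\to\mathbb{R}^d$ is arbitrary and $\rho$ is a ReLU network with $N$ neurons. We call $z=\sum_i\varphi(x_i)$ the pooled vector.
\end{definition}

We charge nothing for $\varphi$ or for the dimension $d$, which only strengthens a lower bound.

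\section{Compact RNNs for Parity}\label{sec:compact}
The parity of $x_1,\dots,x_n\in\{0,1\}$ is the permutation invariant function $(\sum_i x_i)\bmod 2$. The following is the separation theorem of \citet{ckbg}, with an explicit constant. To obtain exactly their three hidden neurons, add one with zero weights.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $n=2^K$. Then (a) an RNN with two hidden neurons computes parity on $n$ bits, and (b) every DeepSets model that computes it has at least $K$ neurons.
\end{theorem}

\begin{proof}
(a) Take $s_0=0$ and $f(s,x)=\sigma(s-x)+\sigma(x-s)=|s-x|$. On bits this is addition modulo~$2$.

(b) We use induction on $K$. Every affine function of the pooled vector has the form
\begin{equation}\label{eq:sum}
u=w^Tz+c=\sum_{i=1}^n a(x_i),\qquad\text{where } a(x)=w^T\varphi(x)+c/n.
\end{equation}
On inputs with zero, one and two ones, the values of $u$ form an arithmetic progression, whereas parity takes the values $0,1,0$. So the model has at least one neuron, which settles $K=1$.

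Let $K\ge2$. The first neuron is $\sigma(u)$ for some $u$ as in \eqref{eq:sum}. Choose a bit $b$ maximizing $|a(b)|$, and fix half of the inputs to $b$. The fixed terms add up to $\frac n2a(b)$, and the sum of the others has magnitude at most $\frac n2|a(b)|$. Hence $u\ge0$ for all values of the free inputs, or $u\le0$ for all of them. We can therefore delete the neuron, substituting $u$ or $0$ for it wherever it is used.

The fixed inputs add a constant to $z$, which we absorb into the biases. They do not affect parity, since $n/2$ is even. What remains is thus a DeepSets model for parity on $2^{K-1}$ bits. It has at least $K-1$ neurons by induction, so the original model had at least $K$.
\end{proof}

The bound also holds for parameters. A neuron with no nonzero incoming weight is constant and can be absorbed into the biases, so $\rho$ has at least $K$ nonzero weights. Moreover, the proof is unchanged if the output passes through a threshold or any other monotone function, since no such function sends an arithmetic progression to $0,1,0$.

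Nothing is lost in the induction, as the next statement shows. Its proof is in the Appendix.

\begin{proposition}\label{prop:tight}
For $K\ge1$, parity on $2^K$ bits is computed by a DeepSets model with $K$ neurons. If skip connections are forbidden, $2K$ neurons suffice.\footnote{The figure $4K$ at the end of the proof in \citet{ckbg} comes from their parameter count $Lr^2$, for depth $L$ and width $r$. The neuron bound that their proof sets out to establish is $K$.}
\end{proposition}

\section{Permutation Invariance from Pairs}\label{sec:pairs}
The second theorem of \citet{ckbg} concerns an arbitrary update $f$ and a distribution $\mathcal D$ on sequences over a set $\mathcal X$. Call a sequence \emph{admissible} if it arises from one in the support of $\mathcal D$ by deleting any number of entries and reordering the rest. Call a state \emph{reachable} if an admissible sequence leads to it from $s_0$. The RNN is \emph{subset-permutation invariant} if, for each admissible sequence, all of its orderings lead from $s_0$ to the same state.

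\begin{theorem}\label{thm:pairs}
If $f(s,x,y)=f(s,y,x)$ for every reachable $s$ and all $x,y\in\mathcal X$, then the RNN is subset-permutation invariant.
\end{theorem}

\begin{proof}
Let $(x_1,\dots,x_m)$ be admissible, and let $s$ be the final state of any one of its orderings. Take the lexicographically first permutation $\pi$ with $f(s_0,x_{\pi_1},\dots,x_{\pi_m})=s$. Suppose $\pi_i>\pi_{i+1}$ for some $i$. The state after $i-1$ steps is reachable, so exchanging these two entries gives an earlier permutation with the same final state, a contradiction. Hence $\pi$ is the identity, and $s=f(s_0,x_1,\dots,x_m)$.
\end{proof}

This is the familiar argument for sorting by adjacent exchanges, and we claim no novelty for it. It avoids the passage through arbitrary transpositions in the original proof.

\section{Related Work}\label{sec:related}
Theorem~\ref{thm:main} and the choice of parity are due to \citet{ckbg}. Their lower bound follows the usual approach of counting linear regions. \citet{montufar} observed that $N$ ReLU neurons produce at most $2^N$ regions, a bound that \citet{aamand} applied to graph networks. \citet{telgarsky} counted the pieces needed to fit $2^k$ alternating labels on a line, and fitted them with a small iterated network.

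The shortest proof for parity that we can assemble from these works puts the bound $2^N$ into the argument of \citet{ckbg}. This removes the optimization over depth and width. One must still pass to a function of a real variable, show that each activation pattern occupies an interval on which that function is affine, and compare the number of patterns with the number of pieces in an interpolant of parity. Both that proof and ours draw their factor of two from the two states of a ReLU. Ours examines only the first neuron, and only on Boolean inputs, so it needs no description of the regions of a deep network.

Other limitations of DeepSets rely on real inputs. \citet{wagstaff} showed that a continuous model for the maximum of $n$ reals needs $d\ge n$, using the topological fact that $\mathbb{R}^n$ has no continuous injection into a Euclidean space of lower dimension. \citet{amir} noted that a piecewise linear $\varphi$ cannot distinguish $\{x,x\}$ from $\{x-\epsilon,x+\epsilon\}$ inside one of its pieces. This quickly implies that no ReLU DeepSets model of any size computes the maximum of two reals. Theorem~\ref{thm:main} instead bounds the cost of a function that DeepSets can compute, over two symbols and with no condition on $\varphi$.

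Our method comes from circuit complexity, where fixing inputs to remove gates from a parity circuit goes back to \citet{schnorr}. The closest earlier result is the logarithmic lower bound of \citet{wegener} on the number of threshold gates needed for parity at unrestricted depth. The idea of spending half of the inputs to decide one gate is borrowed from that setting. Restrictions have also been used to prove lower bounds for shallow ReLU circuits \citep{mukherjee}. Our contribution is to observe that one such step proves the DeepSets separation: the shared embedding reduces the choice of a restriction to comparing $|a(0)|$ with $|a(1)|$, and the restricted model is again a DeepSets model.

\section{Discussion}
We have derived the separation between RNNs and DeepSets from two facts: parity is not a sum of one term per input, and half of the inputs can decide the sign of such a sum. Each doubling of the input length therefore costs DeepSets another neuron, while the same two-neuron RNN serves at every length. By Proposition~\ref{prop:tight} this is the exact rate, so a gap growing faster than $\log n$ would require a different function.

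\appendix
\section*{Appendix}
\subsection*{Missing Proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We use the folding construction of \citet{montufar} and \citet{telgarsky}. Let $\varphi(x)=x$, so that the pooled value is $z_0=\sum_i x_i$, and set
\[
z_j=\big|z_{j-1}-2^{K-j}\big|,\qquad j=1,\dots,K.
\]
By induction $z_j\in\{0,\dots,2^{K-j}\}$. The steps with $j<K$ preserve parity and the last step reverses it, so the required output is $1-z_K$. Each step takes one neuron, since $|u|=2\sigma(u)-u$. Using $|u|=\sigma(u)+\sigma(-u)$ instead gives $K$ layers of two neurons with no skip connections.
\end{proof}

\end{document}
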